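\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\li}{li}

\title{Counting the turning points in the linear search problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We describe the turning points of non-terminating optimal linear searches at three levels of precision. The leading order is obtained from growth and coarse regularity conditions on the tail quantiles, which require neither symmetry nor a density. For symmetric densities whose hazard $h$ has locally bounded variation and satisfies $\liminf xh(x)>1$, the index of a turning point equals an explicit integral, up to an error controlled by the total variation of $\log\log(xh)$. Under further monotonicity and smoothness conditions, the index is determined up to an additive constant and $o(1)$. For the standard normal distribution, $k=\frac14\li(2x_k^2)-\frac14\log\log x_k+c+o(1)$.
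\end{abstract}

\maketitle

\section{Introduction}
How many times does an optimal searcher turn around before it first reaches a given distant point? In the linear search problem (LSP) of Bellman \cite{bellman} and Beck \cite{beck64}, a searcher moves at unit speed along a line and tries to minimize the expected time needed to find a target with a known distribution. It zigzags about the origin, turning at distances $x_1,x_2,\dots$, and our question asks for $k$ as a function of $x_k$.

The closest earlier results are the following.
\begin{itemize}
\item Beck and Beck \cite{beck84} showed that $x_k\sim\sqrt{2k\log k}$ for the standard normal distribution.
\item Baryshnikov and Zharnitsky \cite{bz} studied a one-sided variant with an exponential target. They placed the optimal orbit on a separatrix and expanded the step length along it.
\item Heinonen \cite[Theorem 2]{heinonen} considered symmetric densities whose hazard $h$ is eventually monotone, satisfies $xh(x)\to\infty$, and is regularly varying or in de Haan's class $\Gamma$. He proved that
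\begin{equation}\label{eq:old}
k\sim\int^{x_k}\frac{h(x)}{\log(xh(x))}\,dx,
\end{equation}
together with an analog on compact intervals, and treated power laws separately.
\end{itemize}
Ref.~\cite{heinonen} leaves open the error term in Eq.~\ref{eq:old}, the case of oscillating densities, and the case of densities which vanish like a slowly varying function at a finite endpoint.

We strengthen Eq.~\ref{eq:old} in three ways. First, we find the leading order for targets which may be asymmetric, oscillating or discrete, provided that their quantiles satisfy a growth bound and are regular on the scale of one step (Theorem~\ref{thm:leading}). Second, for symmetric densities with $\liminf xh>1$ and a hazard of locally bounded variation, we give an error term (Theorem~\ref{thm:error}). It shows that Eq.~\ref{eq:old} needs no regularity beyond $xh\to\infty$ if $h$ decreases, and needs only $\log h=o(\int^x h)$ if $h$ increases. An example shows that this last condition cannot be dropped. Third, for symmetric tails with $xh$ monotone and sufficiently smooth, we determine $k$ up to a constant and $o(1)$, by a single formula which also covers power laws (Theorem~\ref{thm:phase}). In addition, we count the turns to within $O(1)$ at a slowly varying endpoint (Proposition~\ref{prop:slow}).

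Sec.~\ref{sec:prelim} fixes notation, Sec.~\ref{sec:results} states the results, and Sec.~\ref{sec:examples} gives examples and counterexamples. The remaining proofs occupy Secs.~\ref{sec:p1}--\ref{sec:p4}, and Sec.~\ref{sec:disc} lists what is still open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem statement and known results}
\begin{problem}[Linear search problem]\label{prob}
Let $X$ be a real random variable with $\mathbb E|X|<\infty$ which takes each sign with positive probability. Among unit-speed paths starting at $0$, minimize the expected first passage time to $X$.
\end{problem}

The reduction to zigzag paths, and conditions for the existence of a minimizer, are classical \cite{beck64,beck65}. A \emph{strategy} consists of alternating sides $\sigma_k\in\{+,-\}$ and distances $x_k\ge0$, with $x_0=0$ and $x_{k+2}\ge x_k$. \emph{Throughout, $\{x_k\}$ denotes an arbitrary optimal strategy}; uniqueness is not assumed. Put
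\[
G_\pm(x)=\Pr(\pm X>x),\qquad G_k=G_{\sigma_k}(x_k).
\]
The strategy \emph{terminates} if some $G_k$ vanishes, which requires a bounded tail. We recall the standard objective function.

\begin{proposition}\label{prop:obj}
An optimal strategy minimizes
\begin{equation}\label{eq:obj}
J[x]=\sum_{k\ge0}(x_k+x_{k+1})G_k \tag{Obj}
\end{equation}
among all nonnegative sequences with $x_0=0$ and $G_k\to0$, whether or not they satisfy $x_{k+2}\ge x_k$.
\end{proposition}
\begin{proof}
The search time is $|X|$ plus $2x_k$ for each $k$ such that the first $k$ excursions all fail. They all fail with probability at most $G_k+G_{k-1}$, with equality for a strategy. So the expected time is at most $\mathbb E|X|+2J$, with equality for a strategy.
\end{proof}

\subsection{Levels and the hazard function}
We measure progress by the \emph{level} $s_k=-\log G_k$ and its increments $d_k=s_k-s_{k-1}$. For a non-terminating optimal strategy $s_k\to\infty$, since the target is found almost surely. The tail quantiles and their sum are
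\[
Q_\pm(s)=\inf\{x\ge0:G_\pm(x)\le e^{-s}\},\qquad W(s)=Q_+(s)+Q_-(s).
\]
Note that $G_\pm(Q_\pm(s))\le e^{-s}$ and $Q_{\sigma_k}(s_k)\le x_k$. We use a mild strengthening of the finite mean condition: for some $K$, $s_*$ and $\gamma\in(0,1)$,
\begin{equation}\label{eq:G}
W(s+t)\le Ke^{\gamma t}W(s)\qquad(s\ge s_*,\ t\ge0). \tag{G}
\end{equation}

Our finer results concern the following class.

\begin{definition}
A symmetric target, with $G=G_\pm$ and right endpoint $\omega\in(0,\infty]$, satisfies \emph{(S)} if it has a density $p$ on some tail $x\ge x_*$, with $0<x_*<\omega$, and the following hold.
\begin{enumerate}
\item The hazard $h=p/G$ is right-continuous with left limits on $[x_*,\omega)$.
\item $a(x):=xh(x)\ge a_0$ on $[x_*,\omega)$, for some constant $a_0>1$.
\item If $\omega<\infty$, then $\liminf_{x\uparrow\omega}G(x)/(\omega-x)=0$.
\end{enumerate}
\end{definition}

The last condition only serves to exclude termination; compare \cite{baston}. Under (S), the function $H=-\log G$ is an increasing bijection from $[x_*,\omega)$ onto some $[s_*,\infty)$, with inverse $Q=Q_\pm$. The substitution $s=H(x)$ gives
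\begin{equation}\label{eq:subst}
ds=h\,dx,\qquad \frac{ds}{a}=\frac{dx}{x}.
\end{equation}
In particular (\ref{eq:G}) holds with $\gamma=1/a_0$. Below, $C$ and the implied constants may depend on the target and the strategy, but never on $k$.

\subsection{The Pareto step}
For $a>1$, let
\[
F(a,u)=\log\bigl(a(1+e^u)-1\bigr).
\]
Since $0<\partial_uF<1$ and $F(a,0)>0$, the equation $au=F(a,u)$ has a unique positive root $u(a)$. Define $\Lambda(a)=au(a)$. By \cite[Proposition 3]{heinonen}, $e^{u(a)}$ is the limiting ratio of successive turning points when the hazard is $a/x$. Thus $\Lambda(a)$ is the level gained per step against a Pareto tail.

\begin{lemma}\label{lem:Lambda}
The function $u$ is decreasing, $\Lambda$ is increasing, $\Lambda(a)\ge\log a$, and
\begin{equation}\label{eq:Lprime}
a\Lambda'(a)=\frac{a}{a-1}\Bigl(1-\frac{u(a)}{1+e^{-u(a)}}\Bigr).
\end{equation}
As $a\to\infty$, we have $a\Lambda'(a)\to1$ and
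\begin{equation}\label{eq:Lexp}
\Lambda(a)=\log 2a+\frac{\log 2a-1}{2a}+O\Bigl(\frac{\log^2a}{a^2}\Bigr).
\end{equation}
On $[a_0,\infty)$, we have $\Lambda\asymp\log a$, $a\Lambda'\asymp1$ and $|u'|\le C\Lambda'/\Lambda^2$.
\end{lemma}
\begin{proof}
The defining equation is equivalent to
\[
\frac{e^{(a-1)u}-1}{a-1}=1+e^{-u}.
\]
The left side exceeds $u$ and increases in both variables, while the right side decreases in $u$. Hence $u(a)$ decreases and $u<1+e^{-u}<2$.

Differentiating $e^\Lambda=a(1+e^{\Lambda/a})-1$ and using $e^\Lambda-e^u=(a-1)(1+e^u)$ gives Eq.~\ref{eq:Lprime}, whose right side is positive. Next, $0<u<2$ gives $\log a\le\Lambda\le\log a+O(1)$. So $u\to0$ and $e^\Lambda=2a+\Lambda-1+O(\Lambda^2/a)$, which proves Eq.~\ref{eq:Lexp} and $a\Lambda'\to1$. The two comparisons on $[a_0,\infty)$ follow by continuity. Finally, $u'=(a\Lambda'-\Lambda)/a^2<0$, so $|u'|\le\Lambda/a^2\le C\Lambda'/\Lambda^2$, because $\Lambda^3\le Ca$.
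\end{proof}

\section{Results}\label{sec:results}
We begin with two inequalities which bound a step from above and from below without differentiating anything. They come from comparison with competitor sequences, a device used in \cite{beck84,heinonen}. Here the competitors are built from quantiles, and may start at any level.

\begin{lemma}\label{lem:upper}
Assume (\ref{eq:G}). There is $C_0$ such that, for $s\ge s_*$ and every $k\ge1$ with $G_{k-1}>0$,
\begin{equation}\label{eq:upper}
\bigl(x_k-Q_{\sigma_k}(s)\bigr)G_{k-1}\le C_0W(s)e^{-s}.
\end{equation}
If the strategy terminates, then $Q_\sigma(\infty)-Q_\sigma(s)=O(W(s)e^{-s})$ for some side $\sigma$.
\end{lemma}
\begin{proof}
Keep $x_0,\dots,x_{k-1}$ and replace $x_{k+j}$ by $Q_{\sigma_{k+j}}(s+j)$ for all $j\ge0$. Compare the two values of (\ref{eq:obj}), discarding the terms of $J[x]$ with index at least $k$. This gives
\[
\bigl(x_k-Q_{\sigma_k}(s)\bigr)G_{k-1}\le\sum_{j\ge0}W(s+j+1)e^{-s-j}\le\frac{Ke^\gamma}{1-e^{\gamma-1}}W(s)e^{-s}.
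\]
For the last claim, take the first $k$ with $G_k=0$, for which $x_k\ge Q_{\sigma_k}(\infty)$.
\end{proof}

\begin{lemma}\label{lem:lower}
If the strategy does not terminate, then for all $k\ge1$ and $\tau>0$,
\begin{equation}\label{eq:lower}
(x_k+x_{k+1})(1-e^{-\tau})\le\bigl(Q_{\sigma_k}(s_k+\tau)-Q_{\sigma_k}(s_k)\bigr)\bigl(e^{d_k}+e^{-\tau}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:obj}, the point $y=x_k$ minimizes
\begin{equation}\label{eq:local}
f(y)=yG_{k-1}+(y+x_{k+1})G_{\sigma_k}(y)
\end{equation}
over $y\ge0$. Take $y=Q_{\sigma_k}(s_k+\tau)$, so that $G_{\sigma_k}(y)\le e^{-\tau}G_k$. Dividing $f(x_k)\le f(y)$ by $G_k$ gives
\[
(x_k+x_{k+1})(1-e^{-\tau})\le(y-x_k)(e^{d_k}+e^{-\tau}).
\]
Now use $x_k\ge Q_{\sigma_k}(s_k)$.
\end{proof}

The two bounds match once the quantiles are regular on the scale of a step.

\begin{definition}
Let $\lambda_\pm\ge0$ be continuous, and suppose that $\lambda=\lambda_++\lambda_-$ tends to infinity and is $o(s)$. We call $\lambda_\pm$ \emph{rates} for the target if, as $s\to\infty$,
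\begin{align}
\lambda_\pm(s+t\lambda(s))&=\lambda_\pm(s)+o(\lambda(s)), \label{eq:R1}\tag{R1}\\
\bigl|Q_\pm(s+t\lambda(s))-Q_\pm(s)\bigr|&=W(s)\,e^{-\lambda_\pm(s)+o(\lambda(s))}. \label{eq:R2}\tag{R2}
\end{align}
Here (\ref{eq:R1}) is required locally uniformly in $t\in\mathbb R$, and (\ref{eq:R2}) for each fixed $t\ne0$.
\end{definition}

Condition (\ref{eq:R1}) is a version of the self-neglecting property \cite{bgt}. Condition (\ref{eq:R2}) only prescribes the logarithm of a quantile increment, to leading order, over level intervals whose length tends to infinity.

\begin{theorem}\label{thm:leading}
Let $X$ be any target, not necessarily symmetric or continuous, which satisfies (\ref{eq:G}) and has rates $\lambda_\pm$. Then no optimal strategy terminates, and every optimal strategy satisfies
\begin{equation}\label{eq:leading}
d_k=\lambda_{\sigma_k}(s_k)+o(\lambda(s_k)),\qquad k\sim\int^{s_k}\frac{2\,ds}{\lambda_+(s)+\lambda_-(s)}.
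\end{equation}
\end{theorem}

For a symmetric density, the second formula reduces to Eq.~\ref{eq:old} when $\lambda_\pm(s)\sim\log a(Q(s))$. To obtain a small error term, we replace $\log a$ by the Pareto step. Under (S), define
\[
L(s)=\Lambda\bigl(a(Q(s))\bigr),\qquad I(x)=\int_{x_*}^x\frac{h(t)}{\Lambda(th(t))}\,dt=\int_{s_*}^{H(x)}\frac{ds}{L(s)}.
\]

\begin{theorem}\label{thm:error}
Assume (S), and let $V(x)$ be the total variation of $\log\log a$ on $[x_*,x]$. Then no optimal strategy terminates, and every optimal strategy satisfies
\begin{equation}\label{eq:error}
k=I(x_k)+O\bigl(1+V(x_k)\bigr).
\end{equation}
\end{theorem}

No monotonicity or regular variation is assumed here, and $a$ need not have a limit. For monotone hazards the error takes a simple form.

\begin{corollary}\label{cor:mono}
Assume (S), with $h$ monotone on $[x_*,\omega)$ and $a(x)\to\infty$.
\begin{enumerate}
\item If $h$ is nonincreasing, then
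\[
k=I(x_k)+O\Bigl(\int_{x_*}^{x_k}\frac{dx}{x\log a(x)}\Bigr),
\]
and Eq.~\ref{eq:old} holds.
\item If $h$ is nondecreasing, then
\[
k=I(x_k)+O(\log\log a(x_k)).
\]
If also $\log h=o(H)$, then Eq.~\ref{eq:old} holds.
\end{enumerate}
In particular, Eq.~\ref{eq:old} follows under the hypotheses of either Theorem 2 or Theorem 3 of \cite{heinonen}.
\end{corollary}

The error bound in part (2) applies to every symmetric log-concave density which is positive on $\mathbb R$, since such densities have nondecreasing hazard. Its order is attained by the normal distribution, by Eq.~\ref{eq:phase2} below. Example~\ref{ex:burst} shows that the condition $\log h=o(H)$ cannot be omitted.

With some smoothness, the error term can be evaluated. Put
\[
\psi(t)=\frac{-t}{\log(1-t)}\quad(t<1),\qquad \psi(0)=1.
\]

\begin{theorem}\label{thm:phase}
Assume (S). Suppose that on $[x_*,\omega)$ the function $a$ is monotone and $C^1$, and that $\theta=a'/(ah)$ has finite total variation, with limit $\beta<1$. Increase $x_*$ if necessary so that $L'<1$. Then for every optimal strategy there is a constant $c$ such that
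\begin{equation}\label{eq:phase}
k=\int_{s_*}^{s_k}\frac{\psi(L'(s))}{L(s)}\,ds+c+o(1).
\end{equation}
If moreover $\int_{x_*}^\omega\theta^2h/\log a\,dx<\infty$, then for some constant $c'$,
\begin{equation}\label{eq:phase2}
k=I(x_k)-\tfrac12\log\Lambda(a(x_k))+c'+o(1).
\end{equation}
\end{theorem}

Once $c$ is known, Eq.~\ref{eq:phase} locates $s_k$ to within a vanishing fraction of one step. Note that $\theta=d\log a/ds$. Since $a>1$, the limit of $\theta$ cannot be negative. By Eq.~\ref{eq:subst}, a positive limit forces $\omega<\infty$. Hence on the real line, with $a\ge a_0>1$, it suffices for Eq.~\ref{eq:phase} that $a$ be $C^1$ and that $a$ and $\theta$ be eventually monotone. These two conditions hold for every logarithmico-exponential hazard \cite{hardy}.

\subsection{Extension to slowly varying endpoints}
The results above already allow compact support. For instance, the hazard $m/(1-x)$ with $m>1$ falls under Theorem~\ref{thm:phase} with $\beta=1/m$. The borderline case $h\sim1/(1-x)$, left open in \cite{heinonen}, calls for an iteration in place of an integral.

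\begin{proposition}\label{prop:slow}
Let $p$ be a symmetric density on $(-1,1)$ which is positive and continuous near $1$. Suppose that $p(1-\epsilon)$ is slowly varying and tends to $0$ as $\epsilon\downarrow0$. Put $\phi(s)=-\log p(Q(s))$. Fix a sufficiently large $S$, and let $\nu(s)$ be the least $j\ge0$ for which the $j$-th iterate satisfies $\phi^j(s)<S$. Then no optimal strategy terminates, and
\[
k=\nu(s_k)+O(1).
\]
\end{proposition}

\section{Examples}\label{sec:examples}
\begin{example}[Unequal, oscillating or discrete tails]\label{ex:weibull}
Suppose that
\[
-\log G_\pm(x)=\int_0^xf_\pm(t)\,dt+o(\log x),\qquad f_\pm(x)\asymp x^{b_\pm-1},\quad b_\pm>0,
\]
with $f_\pm$ positive and locally integrable. Let $R_\pm$ be the inverse function of the integral. Then $Q_\pm(s)=R_\pm(s+o(\log s))$, $R_\pm\asymp s^{1/b_\pm}$ and $R_\pm'\asymp s^{1/b_\pm-1}$. So (\ref{eq:G}) holds, and $\lambda_\pm=(1+1/b-1/b_\pm)\log s$ are rates, where $b=\min(b_+,b_-)$. Theorem~\ref{thm:leading} gives
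\[
-\log G_k\sim\Bigl(1+\frac12\Bigl|\frac1{b_+}-\frac1{b_-}\Bigr|\Bigr)k\log k.
\]
Thus $x_k\sim\sqrt{2k\log k}$ for a unit-variance normal target with any mean. Likewise $x_k\sim k\log k$ both for the density proportional to $e^{-|x|}\sin^2x$ and for the lattice law $\Pr(X=n)\propto e^{-|n|}$. If $G_+\asymp e^{-x}$ and $G_-\asymp e^{-x^2}$, the turns on the right satisfy $x_k\sim\frac54k\log k$.
\end{example}

\begin{example}[The tolerance $o(\log x)$ is sharp]\label{ex:lattice}
Take $\delta>0$ with $1/\delta\notin\mathbb N$. Let $t_n=\delta n\log n$, and let $G_\pm=\frac12e^{-t_n}$ on $[t_n,t_{n+1})$ for $n\ge1$. Then $|\log G_\pm(x)+x|\le(\delta+o(1))\log x$.

Lemma~\ref{lem:lower} with $\tau=1$ gives $e^{d_k}+1\ge s_k/(C\log s_k)$, so $d_k\ge(1-o(1))\log s_k$. But $d_k$ is a sum of consecutive gaps $t_{n+1}-t_n\sim\delta\log t_n$. Hence $d_k\ge(\delta\lceil1/\delta\rceil-o(1))\log s_k$, and
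\[
\liminf\frac{s_k}{k\log k}\ge\delta\lceil1/\delta\rceil>1.
\]
So the conclusion of Example~\ref{ex:weibull} can fail with an arbitrarily small multiple of $\log x$ in place of $o(\log x)$.
\end{example}

\begin{example}[Weibull, Laplace and normal tails]\label{ex:normal}
Suppose that Eq.~\ref{eq:phase2} applies and that $a\asymp x^b$ with $b>0$. By Eq.~\ref{eq:Lexp},
\[
\frac{h}{\Lambda(a)}=\frac{h}{\log2a}-\frac1{2x\log2a}+O\Bigl(\frac1{x\log^2x}\Bigr).
\]
The last term is integrable, so with $c$ denoting a constant which varies from line to line,
\[
k=\int^{x_k}\frac{h(x)}{\log(2xh(x))}\,dx-\frac{b+1}{2b}\log\log x_k+c+o(1).
\]
For $G\propto e^{-x^b}$ we have $a=bx^b$ and $\theta=x^{-b}$, and therefore
\[
k=\frac{\li(2bx_k^b)}{2b}-\frac{b+1}{2b}\log\log x_k+c+o(1).
\]
Here $\li$ is the logarithmic integral, and $b=1$ is the Laplace distribution.

For the standard normal distribution, $h=x+x^{-1}+O(x^{-3})$ and $h'=h(h-x)$. Hence $a$ increases, $\theta=1/a+1-x/h=O(x^{-2})$ and $\theta'=O(x^{-3})$, so Eq.~\ref{eq:phase2} applies. The integral above equals $\frac14\li(2x_k^2)+\frac12\log\log x_k+c+o(1)$, whence
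\[
k=\tfrac14\li(2x_k^2)-\tfrac14\log\log x_k+c+o(1).
\]
\end{example}

\begin{example}[A logarithmic endpoint]
If $p$ is as in Proposition~\ref{prop:slow} with $p(1-\epsilon)\asymp(\log1/\epsilon)^{-b}$ and $b>0$, then $\phi(s)=b\log s+O(1)$. Hence
\[
k=\log^*\frac1{1-x_k}+O(1),
\]
where $\log^*y$ is the number of logarithms needed to bring $y$ below $1$.
\end{example}

The last two examples use Lemma~\ref{lem:rec} of Sec.~\ref{sec:p2}. For continuous $h$, it shows that $d_k=L(s_k)+O(1)$ and that $d_k$ is eventually bounded below by a positive constant.

\begin{example}[An increasing hazard for which Eq.~\ref{eq:old} fails]\label{ex:burst}
Let $g$ be continuous, with $g=0$ on $[0,1]$, slope $1/2$ on each $[A_n,B_n]$, and slope $0$ on each $[B_n,A_{n+1}]$, where
\[
A_1=1,\qquad B_n=\exp(A_n^2),\qquad A_{n+1}=B_n+e^{g(B_n)}.
\]
Take the symmetric target with $Q(s)=\int_{\log2}^se^{-g}$. Each flat piece adds $1$ to $Q$, so $\omega=\infty$. The hazard $h(Q(s))=e^{g(s)}$ is nondecreasing.

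For large $s$ we have $L(s)\le s/2+\log s+O(1)$, so $s_k\le3s_{k-1}$ eventually. On $[A_n,B_n]$ we have $Q\le A_n+2$ and $L(s)=s/2+O(A_n)$. Thus $s_k=2s_{k-1}+O(A_n)$ while $s_k$ lies in this interval.

Let $k_n$ be the last index with $s_{k_n}\le B_n$, so that $s_{k_n}\ge B_n/3$. Any fixed multiple of the level $A_n$ is reached in $O(A_n)$ steps. Therefore
\[
k_n\le\frac{A_n^2}{\log2}+O(A_n),\qquad I(x_{k_n})\ge\int_{A_n}^{B_n/3}\frac{ds}{s/2+CA_n}=2A_n^2-O(\log A_n).
\]
So $\limsup I(x_k)/k\ge2\log2>1$. Since $\Lambda(a)\sim\log a$, Eq.~\ref{eq:old} fails.
\end{example}

\begin{example}[A caveat on increments]
Theorem 2 of \cite{heinonen} also states that $\Delta_k=x_k-x_{k-1}$ satisfies $h(x_k)\Delta_k=\log(2x_kh(x_k))+o(1)$. This remainder requires more than the hypotheses given there.

Let $h$ start at $1$, rise linearly by $n^{-2}$ across $[e^{n^3},e^{n^3}+10n^3]$ for each $n\ge2$, and be constant elsewhere. Then $h$ is monotone and slowly varying, with $1\le h\le2$. We have $\Delta_k\le d_k=O(\log x_k)$, so Eq.~\ref{eq:rec} gives $d_k=\log(2x_kh(x_k))+o(1)$.

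Steps near the $n$-th ramp have length between $n^3/3$ and $2n^3$, so one of them lies inside the ramp. For that step,
\[
h(x_k)\Delta_k-d_k=\frac{\Delta_k^2}{20n^5}\asymp n\to\infty.
\]
This does not affect Eq.~\ref{eq:old} or the relation $\Delta_k\sim\log(x_kh(x_k))/h(x_k)$.
\end{example}

\section{Proof of Theorem \ref{thm:leading}}\label{sec:p1}
We insert (\ref{eq:R2}) into Lemmas~\ref{lem:upper} and \ref{lem:lower}. The only complication is that, without symmetry, the levels are not known to increase.

\begin{proof}
By (\ref{eq:R2}) with $t=1$, each side satisfies
\[
Q_\sigma(\infty)-Q_\sigma(s)\ge W(s)e^{-O(\lambda(s))}=W(s)e^{-o(s)}.
\]
So Lemma~\ref{lem:upper} rules out termination, and $s_k\to\infty$. Write $\lambda_k=\lambda(s_k)$ and $\mu_k=\lambda_{\sigma_k}(s_k)\ge0$.

Fix $\epsilon>0$ and apply Eq.~\ref{eq:upper} with $s=s_k-\epsilon\lambda_k$. Since $x_k\ge Q_{\sigma_k}(s_k)$ and $W$ is nondecreasing, (\ref{eq:R2}) gives
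\[
W(s_k)e^{-\mu_k+o(\lambda_k)}e^{d_k}\le C_0W(s_k)e^{\epsilon\lambda_k}.
\]
As $\epsilon$ is arbitrary, $d_k\le\mu_k+o(\lambda_k)$.

For the reverse inequality, consider any infinite set of indices along which
\begin{equation}\label{eq:width}
x_k+x_{k+1}\ge W(s_k)e^{-o(\lambda_k)}.
\end{equation}
Along this set, Eq.~\ref{eq:lower} with $\tau=\lambda_k$ gives $e^{d_k}+e^{-\lambda_k}\ge e^{\mu_k-o(\lambda_k)}$. Since $\mu_k\ge0$, the term $e^{-\lambda_k}$ is negligible, and
\begin{equation}\label{eq:dlower}
d_k\ge\mu_k-o(\lambda_k).
\end{equation}

It remains to check Eq.~\ref{eq:width}. If $s_{k+1}\ge s_k$, then $x_k+x_{k+1}\ge W(s_k)$, so Eq.~\ref{eq:dlower} holds along all such indices. If $s_{k+1}<s_k$, then $s_{k+2}\ge s_k>s_{k+1}$, because $x_{k+2}\ge x_k$. So $k+1$ is an index of the first kind, and Eq.~\ref{eq:dlower} gives $0<s_k-s_{k+1}\le o(\lambda_{k+1})$. By (\ref{eq:R1}), $\lambda_{k+1}\sim\lambda_k$ along these indices. By (\ref{eq:G}),
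\[
x_k+x_{k+1}\ge W(s_{k+1})\ge W(s_k)e^{-o(\lambda_k)}.
\]
Thus Eq.~\ref{eq:dlower} holds for all $k$, which proves the first formula.

In particular $s_{k-1}=s_k+O(\lambda_k)$. Hence (\ref{eq:R1}) gives $d_{k-1}=\lambda_{\sigma_{k-1}}(s_k)+o(\lambda_k)$, and so $s_k-s_{k-2}\sim\lambda_k$. By (\ref{eq:R1}) again, $\int_{s_{k-2}}^{s_k}ds/\lambda\to1$. Summing over even and over odd indices gives the second formula.
\end{proof}

\section{Proof of Theorem \ref{thm:error}}\label{sec:p2}
We compare each step with the Pareto step for the current value of $a$. The discrepancy contracts when the recurrence is run backward; this was exploited for Pareto tails in \cite{heinonen} and for the one-sided exponential problem in \cite{bz}. Steps across which $a$ changes greatly are handled by Lemma~\ref{lem:upper}. Assume (S) throughout, and put $q_k=\log(x_k/x_{k-1})$.

\begin{lemma}\label{lem:rec}
The strategy does not terminate. For large $k$, we have $0<q_k\le C$ and
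\begin{equation}\label{eq:rec}
d_k=F(a_k,q_{k+1})\ge\log(2a_0-1)
\end{equation}
for some $a_k$ with $a(x_k)\le a_k\le a(x_k-)$. Moreover, $\varepsilon_k:=d_k-\Lambda(a_k)$ is bounded.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:upper}, termination would give $\omega<\infty$ and $\omega-x=O(G(x))$, contrary to (S). So $x_k\to\omega$.

The function in Eq.~\ref{eq:local} has a minimum at $x_k$. Its right derivative there is nonnegative and its left derivative is nonpositive, so
\[
(x_k+x_{k+1})h(x_k)\le e^{d_k}+1\le(x_k+x_{k+1})h(x_k-).
\]
This gives $d_k=F(a_k,q_{k+1})$ with $a_k=x_k(e^{d_k}+1)/(x_k+x_{k+1})$.

If $x_k\le x_{k-1}$, then $x_{k+1}\ge x_{k-1}\ge x_k$, so $d_k\ge F(a_0,0)>0$, a contradiction. Hence $q_k>0$ for large $k$, and the inequality in Eq.~\ref{eq:rec} follows. Eq.~\ref{eq:upper} with $s=s_{k-1}$ gives $x_k\le(1+2C_0)x_{k-1}$. Finally, $\Lambda(a_k)=F(a_k,u(a_k))$ and $0<\partial_uF<1$, so
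\begin{equation}\label{eq:epsu}
|\varepsilon_k|\le|q_{k+1}-u(a_k)|\le C. \qedhere
\end{equation}
\end{proof}

Fix $k_0$ beyond which the Lemma applies, with $x_{k_0}>x_*$. For $k\ge k_0$, redefine $a(x_k)$ to be $a_k$. This changes no integral. Let $m_k$ and $M_k$ be the infimum and supremum of $a$ on $[x_{k-1},x_k]$, and put
\[
v_k=\log\frac{\Lambda(M_k)}{\Lambda(m_k)}.
\]
Each $a_k$ lies between the one-sided limits of $a$, so the redefinition creates no new variation. By Lemma~\ref{lem:Lambda}, $\log\Lambda(a)$ is a Lipschitz function of $\log\log a$. Therefore
\begin{equation}\label{eq:sumv}
\sum_{k_0<k\le n}v_k\le CV(x_n).
\end{equation}

\begin{lemma}\label{lem:contract}
For $k\ge k_0$,
\[
|\varepsilon_k|\le\frac{|\varepsilon_{k+1}|}{a_0}+C\,\frac{e^{v_{k+1}}-1}{\Lambda(m_{k+1})}.
\]
\end{lemma}
\begin{proof}
Write $m,M,v$ for $m_{k+1},M_{k+1},v_{k+1}$. By Eq.~\ref{eq:subst}, $\bar a=d_{k+1}/q_{k+1}$ is the mean of $a$ over $[x_k,x_{k+1}]$ with respect to $dx/x$. So $\bar a$, $a_k$ and $a_{k+1}$ all lie in $[m,M]$. We have the identity
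\[
q_{k+1}-u(a_k)=\frac{\varepsilon_{k+1}}{\bar a}+\frac{\Lambda(a_{k+1})-\Lambda(\bar a)}{\bar a}+\bigl(u(\bar a)-u(a_k)\bigr).
\]
In absolute value, the first term is at most $|\varepsilon_{k+1}|/a_0$. The second is at most $(e^v-1)\Lambda(m)/m\le C(e^v-1)/\Lambda(m)$. By Lemma~\ref{lem:Lambda}, the third is at most
\[
C\int_m^M\frac{\Lambda'}{\Lambda^2}\,da=C\,\frac{1-e^{-v}}{\Lambda(m)}\le C\,\frac{e^v-1}{\Lambda(m)}.
\]
Now apply Eq.~\ref{eq:epsu}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
We have $|\varepsilon_k|\le|\varepsilon_{k+1}|/a_0+Cv_{k+1}$. This follows from Lemma~\ref{lem:contract} if $v_{k+1}\le1$, and from the boundedness of $\varepsilon_k$ otherwise. Summing,
\begin{equation}\label{eq:sumeps}
\Bigl(1-\frac1{a_0}\Bigr)\sum_{k=k_0}^n|\varepsilon_k|\le|\varepsilon_n|+C\sum_{k_0<k\le n}v_k\le C\bigl(1+V(x_n)\bigr).
\end{equation}
Let $I_k=I(x_k)-I(x_{k-1})=\int_{s_{k-1}}^{s_k}ds/L$. We claim that
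\begin{equation}\label{eq:step}
|I_k-1|\le C(v_k+|\varepsilon_k|).
\end{equation}
Summing this and using Eqs.~\ref{eq:sumv} and \ref{eq:sumeps} proves the Theorem.

The number $I_k$ lies between $d_k/\Lambda(M_k)$ and $d_k/\Lambda(m_k)$, and $d_k=\Lambda(a_k)+\varepsilon_k$. Hence
\[
e^{-v_k}-C|\varepsilon_k|\le I_k\le e^{v_k}+C|\varepsilon_k|.
\]
This proves Eq.~\ref{eq:step} when $v_k\le1$. For $v_k>1$, it suffices to show that $I_k\le C+2v_k$.

Put $A(t)=a(Q(s_{k-1}+t))$ for $0\le t\le d_k$. Eq.~\ref{eq:subst}, together with Eq.~\ref{eq:upper} at $s=s_{k-1}+t$, gives
\[
\int_t^{d_k}\frac{d\tau}{A(\tau)}=\log\frac{x_k}{Q(s)}\le\frac{x_k-Q(s)}{Q(s)}\le2C_0e^{-t}.
\]
Let $E=\{t\in[0,d_k]:A(t)<e^{t/2}\}$. For each integer $j\ge0$, the set $E\cap[j,j+1]$ has measure at most $e^{(j+1)/2}\cdot2C_0e^{-j}$. So $E$ has bounded measure and contributes $O(1)$ to $I_k$.

Outside $E$ we have $\Lambda(A(t))\ge\log A(t)\ge t/2$. Therefore
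\[
I_k\le C+\int_0^{d_k}\frac{dt}{\max\{\Lambda(m_k),t/2\}}\le C+2+2\log^+\frac{d_k}{2\Lambda(m_k)}.
\]
Since $d_k\le C\Lambda(M_k)$, the right side is at most $C+2v_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mono}]
Since $a\to\infty$, we have $\Lambda(a)\sim\log a$ and $\log x=o(H)$. So Eq.~\ref{eq:old} follows once $I\to\infty$ and $V=o(I)$.

Suppose that $h$ is nonincreasing. Then $\omega=\infty$, and $d\log a\le dx/x$ as measures. So the upward variation of $\log\log a$ on $[x_*,x]$ is at most
\[
U(x)=\int_{x_*}^x\frac{dt}{t\log a(t)}.
\]
As $\log\log a$ is bounded below, $V\le2U+O(1)$. Moreover $U\to\infty$, because $a=O(x)$. The integrand of $I$ is asymptotic to $a$ times that of $U$, so $U=o(I)$.

Suppose that $h$ is nondecreasing. Then $V=\log\log a+O(1)$. If $\log h=o(H)$, then $L(s)=o(s)$. Hence $I/\log H\to\infty$, while $V\le\log H+O(1)$.

It remains to derive $\log h=o(H)$ from the hypotheses of \cite{heinonen} when $h$ is nondecreasing. (Condition (S) is immediate, since in the compact case it is assumed there that $p\to0$.) Let $z=x$ on the real line and $z=1/(1-x)$ on $(-1,1)$, and regard $h$ as a function of $z$.
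\begin{itemize}
\item If $h$ is regularly varying on the real line, then $\log h=O(\log x)=o(H)$.
\item If $h$ is regularly varying of index $\rho>1$ in the compact case, then $h=z^{\rho+o(1)}$ and $H=z^{\rho-1+o(1)}$.
\item If $h\in\Gamma$ with auxiliary function $g$, then $h(z+tg(z))/h(z)\to e^t$ and $g(z+tg(z))/g(z)\to1$ locally uniformly in $t$, and $g(z)=o(z)$ \cite[Sec.~3.10]{bgt}. Iterating $z\mapsto z+g(z)$ shows that $\log g$ and $\log z$ are $o(\log h)$. Integrating over $[z-g(z),z]$ gives $H\ge gh/(Cz^2)=h^{1-o(1)}$.
\end{itemize}
In each case $\log h=o(H)$.
\end{proof}

\section{Proof of Theorem \ref{thm:phase}}\label{sec:p3}
We show that the errors $\varepsilon_k$ are summable, so that the levels essentially obey $s_{k-1}=s_k-L(s_k)$. We then count the steps with an approximate solution of Abel's functional equation, a classical method for iterated maps \cite[Ch.~8]{debruijn}. The weight $\psi$ makes the count exact when $L$ is affine.

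\begin{proof}
Let $\Phi(s)=\int_{s_*}^s\psi(L')/L$. We have $L'(s)=a\Lambda'(a)\,\theta$, evaluated at $x=Q(s)$. Both $a$ and $u(a)$ are monotone in $s$, so Eq.~\ref{eq:Lprime} shows that $a\Lambda'(a)$ has finite total variation. Hence so does $L'$.

If $a\to\infty$, then $L\to\infty$ and $L'\to\beta$. Otherwise $a$ converges, so $\beta=0$ and $L'\to0$. In both cases $L'\to\beta\in[0,1)$.

Since $a$ is continuous, $\Lambda(a_k)=L(s_k)=:L_k$. Put
\[
b_k=L'(s_k),\qquad t_k=\frac{d_k}{L_k}=1+\frac{\varepsilon_k}{L_k},
\]
and let $w_k$ be the variation of $L'$ on $[s_{k-1},s_k]$, so that $\sum w_k<\infty$. The $t_k$ are bounded, and $t_k\to1$ if $\beta>0$. So for large $k$ and $0\le t\le\max(1,t_k)$, the quantity $1-b_kt$ stays in a fixed compact subset of $(0,\infty)$. For $0\le t\le t_k$,
\begin{equation}\label{eq:affine}
L'(s_k-tL_k)=b_k+O(w_k),\qquad\frac{L(s_k-tL_k)}{L_k}=1-b_kt+O(w_k).
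\end{equation}
In particular, the $v_k$ are bounded. As $L$ is monotone,
\[
\frac{e^{v_k}-1}{\Lambda(m_k)}=e^{v_k}\Bigl(\frac1{\Lambda(m_k)}-\frac1{\Lambda(M_k)}\Bigr)\le C\Bigl|\frac1{L_{k-1}}-\frac1{L_k}\Bigr|,
\]
and the right side is summable. Summing Lemma~\ref{lem:contract} as in Eq.~\ref{eq:sumeps} gives $\sum|\varepsilon_k|<\infty$.

Now substitute $s=s_k-tL_k$ and use Eq.~\ref{eq:affine}:
\begin{align*}
\Phi(s_k)-\Phi(s_{k-1})&=\int_0^{t_k}\frac{\psi(b_k)+O(w_k)}{1-b_kt+O(w_k)}\,dt\\
&=\psi(b_k)\int_0^1\frac{dt}{1-b_kt}+O(w_k+|\varepsilon_k|)\\
&=1+O(w_k+|\varepsilon_k|).
\end{align*}
The errors are summable, so $k-\Phi(s_k)$ converges. This is Eq.~\ref{eq:phase}.

Finally, $\psi(L')=1-L'/2+O(L'^2)$. Since $|L'|\asymp|\theta|$ and $L\asymp\log a$, the additional hypothesis says that $\int L'^2/L\,ds<\infty$. Hence $\Phi(s)-I(Q(s))+\frac12\log L(s)$ converges, which gives Eq.~\ref{eq:phase2}.
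\end{proof}

\section{Proof of Proposition \ref{prop:slow}}\label{sec:p4}
Here the backward recurrence is a contraction up to bounded errors, so those errors do not accumulate.

\begin{proof}
Karamata's theorem \cite[Sec.~1.5]{bgt} gives $G(1-\epsilon)\sim\epsilon\,p(1-\epsilon)$. Thus (S) holds, and Lemma~\ref{lem:rec} applies. In particular the strategy does not terminate, and $d_k=\log h(x_k)+O(1)$. Since $\log h(Q(s))=s-\phi(s)$, there is $B$ such that
\[
|s_{k-1}-\phi(s_k)|\le B\qquad\text{for large }k.
\]

Put $t=-\log(1-Q(s))$, so that $s=t+\phi(s)+o(1)$. Slow variation gives $\phi(s)=o(t)$, and hence $\phi(s)\le s/2$ for $s\ge S$ if $S$ is large. For $s,s'\ge S$, with $S$ large, the Potter bound gives $|\phi(s)-\phi(s')|\le\frac13|t-t'|+1$. Also $|t-t'|\le|s-s'|+|\phi(s)-\phi(s')|+1$. Combining these,
\[
|\phi(s)-\phi(s')|\le\tfrac12|s-s'|+2.
\]

Let $D=2B+4$, and choose $k_0$ large with $s_{k_0}\ge S+D$. Induction on $j$ gives
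\[
|\phi^j(s_k)-s_{k-j}|\le D\qquad(0\le j\le k-k_0),
\]
and all of these iterates are at least $S$. So $\nu(s_k)\ge k-k_0$. The last of them is at most $s_{k_0}+D$, and $\phi(s)\le s/2$, so boundedly many further iterations bring it below $S$.
\end{proof}

\section{Discussion}\label{sec:disc}
At leading order, the optimal turning points respond only to the tails averaged over one step. This is why Theorem~\ref{thm:leading} tolerates asymmetry, zeros of the density and atoms. Example~\ref{ex:lattice} shows that arithmetic effects enter when the atoms are spaced on the scale of a step, and we do not give a general formula in that regime.

Theorems~\ref{thm:error} and \ref{thm:phase} are proved only for symmetric targets, and it would be natural to seek two-sided versions. We also do not evaluate the constant $c$ in Eq.~\ref{eq:phase}. Our argument uses only the tail, whereas $c$ records the effect of the first few turns.

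\end{document}
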